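# Uniformly Fast Local Convergence of Restoration SQP at the Boundary of Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restoration sequential quadratic programming (SQP) method may end at a KKT point, at a feasible point where the constraint qualification fails, or at a stationary point of the constraint violation. These outcomes meet on the boundary between feasible and infeasible problems. Near that boundary, steps based on linearized constraints can need on the order of $\log(1/|\delta|)$ iterations, where $\delta$ is the feasibility margin. We give a local method without this slowdown. It treats the objective multiplier of the Fritz John Lagrangian as an unknown and solves one parametric quadratic program per iteration.

We assume Lipschitz continuous Hessians and a reference problem with a singular point of rank deficiency one that satisfies a strong second-order condition. For all nearby problems, feasible or not, and all nearby primal-dual starting points, the error after $k$ iterations is at most $2^{-2^k}$. The neighborhoods do not depend on $\delta$, and strict complementarity is not required. The method decides local feasibility with $\log_2\log_2(1/|\delta|)+O(1)$ evaluations, which is optimal among deterministic methods up to the additive constant. If the second-order condition holds for every Fritz John multiplier, a variant with quadratic constraint models has uniform Q-order $3/2$ without any rank assumption.

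## 1 Introduction and Background

We study SQP methods for the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{NCO}
$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and need not be convex. Slack variables bring inequalities into this form.

The funnel method of Kiessling, Leyffer, and Vanaret [1] has three possible outcomes: a KKT point, a feasible point at which the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, and an infeasible stationary point. Those authors describe all three with the Fritz John Lagrangian, whose objective multiplier $\rho$ is $1$ in the optimality phase and $0$ in the restoration phase. Their theory is global and does not address the speed of convergence.

The three outcomes are closely connected. When a parameter moves a problem from feasible to infeasible, the feasible set typically shrinks to a point and then vanishes. Bisection on feasibility and bound tightening generate problems near this transition by design. We ask whether one iteration can be fast for all of them, without knowing on which side of the boundary a problem lies.

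Existing local theory treats each side separately. SQP converges quadratically at regular KKT points [2, 3], and recent methods combine this rate with global complexity bounds under linear independence of the constraint gradients [4]. Stabilized SQP tolerates dependent gradients but requires KKT multipliers to exist [5, 6]. Anitescu [7] obtains order $3/2$ with quadratic constraint models under MFCQ and quadratic growth. The closest work is that of Byrd, Curtis, and Nocedal [8] and Burke, Curtis, and Wang [9], who drive $\rho$ to zero to obtain fast convergence to infeasible stationary points. None of these results provides a neighborhood or a rate that persists as the problem approaches the boundary.

We borrow ideas from two other areas. In parametric optimization, the generic singularities were classified in [10], the Fritz John system with a free objective multiplier was studied in [11], and square-root behavior of solutions is a known consequence of singular multipliers [12]. For singular equations, tensor methods retain curvature where the Jacobian is deficient [13, 14], extended systems locate turning points [15], and clusters of zeros of analytic systems can be approached quadratically [16]. The algorithms in [13–16] do not treat inequality constraints.

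**Contributions.** All results are local and assume Lipschitz continuous Hessians.

(i) At a singular point of rank deficiency one that satisfies a strong second-order condition, we obtain R-quadratic convergence uniformly over all nearby problems (Theorem 1). The method uses one Hessian of the Lagrangian per iteration, and active sets may change.

(ii) We remove the rank assumption at the price of quadratic constraint models, order $3/2$, and a second-order condition on every multiplier (Theorem 2).

(iii) We give an example on which the method of [1] needs exponentially more iterations than the bound in (i) (Proposition 1).

(iv) We prove that the evaluation count in (i) is optimal among deterministic methods up to an additive constant, and that no uniform Q-order above $3/2$ is possible (Theorem 3).

To our knowledge, these are the first superlinear convergence results for (NCO) that hold uniformly across the boundary of feasibility.

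**Outline.** Section 2 describes the problem class, and Section 3 states the algorithm. Section 4 contains the convergence proofs, Section 5 the lower bounds, and Section 6 our conclusions.

### Notation and Necessary Optimality Conditions

Norms are Euclidean unless marked otherwise. A superscript $(k)$ denotes iteration $k$, and $\odot$ is the componentwise product. The columns of $\nabla c$ are the constraint gradients. As in [1], we write
$$
\mathcal L(x,\rho,\lambda,\mu)=\rho f(x)-\lambda^Tc(x)-\mu^Tx,\qquad W_\rho(x,\lambda)=\nabla^2_{xx}\mathcal L(x,\rho,\lambda,\mu).
$$
A *multiplier* at $x\ge0$ is a triple $(\rho,\lambda,\mu)$ with
$$
\nabla_x\mathcal L=0,\qquad \rho\ge0,\qquad \mu\ge0,\qquad x\odot\mu=0,\qquad(\rho,\lambda)\ne0 .
$$
It is *singular* if $\rho=0$. A feasible point with a multiplier is a Fritz John point, and every local minimizer is one. MFCQ fails at a feasible point exactly when that point has a singular multiplier.

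**Definition 1.** A multiplier at $x$ satisfies the *strong second-order condition* (SSOC) if $d^TW_\rho(x,\lambda)d>0$ for all $d\neq0$ such that $\nabla c(x)^Td=0$ and $d_i=0$ whenever $\mu_i>0$.

## 2 Problems near the Boundary of Feasibility

Fix a reference problem $(f^\circ,c^\circ)$ and a feasible point $x^\circ$ of it. Let $B(R)$ be the closed ball of radius $R$ about $x^\circ$, and let $X(R)=\{x\in B(R):x\ge0\}$.

Fix $L>0$ and a ball $B(\bar R)$ on which the second derivatives of $(f^\circ,c^\circ)$ are $L$-Lipschitz. Let $\mathcal P(\eta)$ be the set of all pairs $(f,c)$ that have $L$-Lipschitz second derivatives on this ball and lie within $\eta$ of $(f^\circ,c^\circ)$ in $C^2(B(\bar R))$. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on the reference data and $L$. They do not grow when neighborhoods are reduced.

### 2.1 A Growth Inequality

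The following form of the standard sufficiency argument does not require the base point $x^*$ to be feasible.

**Lemma 1.** *Let $(\rho^\circ,\lambda^\circ,\mu^\circ)$ be a multiplier at $x^\circ$ that satisfies SSOC. There exist $\alpha,K,R_0,\eta_0>0$ with the following property. Let $R\le R_0$, and let $(f,c)$ be within $\eta_0$ of $(f^\circ,c^\circ)$ in $C^2(B(R))$. Let $x^*\in X(R)$ have a multiplier $(\rho,\lambda,\mu)$ for $(f,c)$ within $\eta_0$ of $(\rho^\circ,\lambda^\circ,\mu^\circ)$. Then, for all $x\in X(R)$,*
$$
\rho\big(f(x)-f(x^*)\big)-\lambda^T\big(c(x)-c(x^*)\big)+K\|c(x)-c(x^*)\|^2\ge\alpha\|x-x^*\|^2. \tag{1}
$$

*Proof.* Let $S=\{i:\mu_i^\circ>0\}$ and $A=\nabla c^\circ(x^\circ)$, and let $W^\circ$ be the reference Hessian of the Lagrangian. By SSOC and Finsler's lemma, there are $K,\alpha>0$ with
$$
\tfrac12s^TW^\circ s+\tfrac K2\|A^Ts\|^2+K\|s_S\|^2\ge2\alpha\|s\|^2\quad\text{for all }s .
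$$
Put $s=x-x^*$, and let $\omega$ denote a quantity that tends to zero with $R_0$ and $\eta_0$. Expanding $\mathcal L$ at $x^*$ shows that the first two terms of (1) sum to at least
$$
\mu^Tx+\tfrac12s^TW^\circ s-\omega\|s\|^2 .
$$
For $i\in S$ we have $\mu_i\ge\mu_i^\circ/2$, so $x_i^*=0$ and $0\le s_i\le2R$. Hence $\mu^Tx\ge K\|s_S\|^2$ if $R_0$ is small. Finally, $\|A^Ts\|\le\|c(x)-c(x^*)\|+\omega\|s\|$. The left side of (1) is therefore at least $(2\alpha-\omega-K\omega^2)\|s\|^2$, which proves the claim. ∎

### 2.2 Singular Points of Rank Deficiency One

Let $I=\{i:x_i^\circ>0\}$.

**Assumption 1.**

1. The point $x^\circ$ has a singular multiplier $(0,\lambda^\circ,\mu^\circ)$ that satisfies SSOC.
2. The rows of $[\nabla f^\circ(x^\circ)\ \ \nabla c^\circ(x^\circ)]$ indexed by $I$ form a matrix of rank $m$.

This matrix has $m+1$ columns and the null vector $(0,\lambda^\circ)$, so its rank is as large as it can be. Assumption 1 corresponds to the definite case of the Type 4 singularity in [10], with strict complementarity dropped. Type 4 is one of the two ways in which linear independence fails in generic one-parameter families.

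We reorder the constraints, change one sign if necessary, and scale the multiplier so that $\lambda_1^\circ=-1$ and $\|\lambda^\circ\|_\infty=1$. We then write
$$
c=(g,b),\qquad\lambda=(-1,y),\qquad \mathcal L=\rho f+g-y^Tb-\mu^Tx,
$$
where $g$ is scalar. By Assumption 1.2, the rows $I$ of $[\nabla f^\circ\ \ \nabla b^\circ]$ at $x^\circ$ have full column rank. Consider the family
$$
\min_x\ \rho f(x)+g(x)\quad\text{s.t.}\quad b(x)=0,\quad x\ge0. \tag{P$_\rho$}
$$
For the reference data and $\rho=0$, the point $x^\circ$ is a KKT point of (P$_\rho$) with linearly independent active gradients. It also satisfies SSOC for that problem, because $(\nabla b^\circ)^Td=0$ and $(\mu^\circ)^Td=0$ imply $(\nabla g^\circ)^Td=0$.

Put $z=(x,y,\mu)$, $w=(z,\rho)$, and $w^\circ=(z^\circ,0)$. The KKT conditions of (P$_\rho$) are
$$
0\in F(z,\rho)+N(z),\qquad F(z,\rho)=\big(\rho\nabla f(x)+\nabla g(x)-\nabla b(x)y-\mu,\ b(x),\ x\big),
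$$
where $N$ is the normal cone map of $\mathbb R^n\times\mathbb R^{m-1}\times\mathbb R^n_+$.

## 3 A Fritz John Restoration SQP Algorithm

### 3.1 Subproblem Method

At $w^{(k)}$ we form the single Hessian $W^{(k)}=W_{\rho^{(k)}}(x^{(k)},\lambda^{(k)})$ and assign all of its curvature to the constraint $g$. With $d=x-x^{(k)}$, the models are
$$
\begin{aligned}
\hat f(x)&=f^{(k)}+(\nabla f^{(k)})^Td,\qquad \hat b(x)=b^{(k)}+(\nabla b^{(k)})^Td,\\
\hat g(x)&=g^{(k)}+(\nabla g^{(k)})^Td+\tfrac12d^TW^{(k)}d .
\end{aligned}
$$
The subproblem is the parametric quadratic program
$$
\min_x\ \rho\hat f(x)+\hat g(x)\quad\text{s.t.}\quad\hat b(x)=0,\quad x\ge0. \tag{QP$_\rho$}
$$
As is usual in local SQP theory, $\hat z(\rho)$ denotes its KKT point nearest to $z^{(k)}$. We set $\hat\gamma(\rho)=\hat g(\hat x(\rho))$.

For $\rho=\rho^{(k)}=0$, this is a restoration subproblem with one elastic variable. Unlike the elastic variables in [1], this one may become negative. The subproblem can therefore estimate how much room the feasible set has.

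### 3.2 Switching Condition

The algorithm stays in the restoration phase until the estimated room exceeds a tolerance $\tau^{(k)}$, which shrinks with the step.

> **Algorithm 1: Fritz John restoration SQP method.** Given $w^{(0)}$, for $k=0,1,\dots$:
>
> 1. Solve (QP$_0$), and set $\tau^{(k)}=\|(\hat z(0),0)-w^{(k)}\|^{5/2}$.
> 2. *Restoration step.* If $\hat\gamma(0)\ge-\tau^{(k)}$, set $\rho^{(k+1)}=0$. If also $\hat\gamma(0)>\tau^{(k)}$, report "locally infeasible."
> 3. *Optimality step.* If $\hat\gamma(0)<-\tau^{(k)}$, report "feasible," and let $\rho^{(k+1)}$ be the smallest positive root of $\hat\gamma$.
> 4. Set $w^{(k+1)}=(\hat z(\rho^{(k+1)}),\rho^{(k+1)})$.

On an interval with a fixed active set, $\hat x(\rho)$ is affine, and the KKT conditions give $\hat\gamma'(\rho)=-\rho(\nabla f^{(k)})^T\hat x'(\rho)$. Thus $\hat\gamma$ is piecewise affine in $\rho^2$. Step 3 amounts to one parametric active-set sweep and one square root.

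## 4 Uniform Local Convergence

Assumption 1 holds in Sections 4.1 and 4.2. We choose four small positive numbers in the following order: a radius $R$, a bound $\bar\rho$ on the objective multiplier, a radius $\bar a\le\bar\rho$ for the iterates, and the size $\eta$ of the problem class.

### 4.1 The Three Outcomes on One Path

Let $Z$ be the closed ball of radius $R$ about $z^\circ$, and let $A^\circ=\partial_zF^\circ(w^\circ)$. Robinson's theorem [2, Theorem 4.1] states that linear independence and SSOC imply strong regularity. That is, for small $p$ the inclusion
$$
p\in F^\circ(w^\circ)+A^\circ(z-z^\circ)+N(z)
$$
has a unique solution $\sigma(p)$ near $z^\circ$, and $\sigma$ is Lipschitz with some constant $\kappa$. Call a $C^1$ map $G$ on $Z$ *admissible* if
$$
\|G'-A^\circ\|\le\frac1{2\kappa}\ \text{ on }Z,\qquad\|G(z^\circ)-F^\circ(w^\circ)\|\le\frac R{8\kappa}.
$$

**Lemma 2.** *Let $R$ be small. For admissible $G$, the inclusion $0\in G(z)+N(z)$ has exactly one solution $z_G$ in $Z$, and $\|z_G-z^\circ\|\le R/4$. For admissible $G$ and $H$,*
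$$
\|z_G-z_H\|\le2\kappa\|G(z_H)-H(z_H)\|.
$$

*Proof.* The solutions in $Z$ are the fixed points of $z\mapsto\sigma\big(F^\circ(w^\circ)+A^\circ(z-z^\circ)-G(z)\big)$. This map has Lipschitz constant $1/2$ and moves $z^\circ$ by at most $R/8$, so it maps $Z$ into itself. All claims follow from the contraction principle. ∎

For $(f,c)\in\mathcal P(\eta)$ and $0\le\rho\le\bar\rho$, the map $F(\cdot,\rho)$ is admissible. We obtain a path $w(\rho)=(z(\rho),\rho)$ with
$$
\|w(\rho)-w^\circ\|\le C(\rho+\eta),\qquad\|w(\rho')-w(\rho)\|\le C|\rho'-\rho|. \tag{2}
$$
Define $\gamma(\rho)=g(x(\rho))$ and the *feasibility margin* $\delta=-\gamma(0)$. Then $|\delta|\le C\eta$.

**Lemma 3.** *For $0\le\rho\le\rho'\le\bar\rho$,*
$$
C^{-1}(\rho'^2-\rho^2)\le\gamma(\rho')-\gamma(\rho)\le C(\rho'^2-\rho^2). \tag{3}
$$
*Moreover, the sign of $\delta$ determines the outcome.*

1. *If $\delta>0$, then $\gamma$ has a unique root $\rho^*\in(0,\bar\rho)$, and $\delta/C\le(\rho^*)^2\le C\delta$. The point $x(\rho^*)$ is a KKT point of (NCO) and its unique minimizer in $X(R)$.*
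2. *If $\delta=0$, then $x(0)$ is the only feasible point in $X(R)$, and MFCQ fails there.*
3. *If $\delta<0$, then $X(R)$ contains no feasible point, and $x(0)$ minimizes $|g|$ in $X(R)$ subject to $b=0$. If $\|y^\circ\|_\infty<1$, then $x(0)$ is a stationary point of $\|c\|_1$ over $x\ge0$.*

*Proof.* Apply Lemma 1 to the reference pair $(g^\circ,b^\circ)$ and the perturbed pair $(\rho f+g,b)$. For $x\in X(R)$ with $b(x)=0$, it gives
$$
\rho f(x)+g(x)\ge\rho f(x(\rho))+\gamma(\rho)+\alpha\|x-x(\rho)\|^2. \tag{4}
$$
Let $\rho<\rho'$, $s=x(\rho')-x(\rho)$, and $\Phi=f(x(\rho))-f(x(\rho'))$. Using (4) at both parameters yields
$$
\rho\Phi+\alpha\|s\|^2\le\gamma(\rho')-\gamma(\rho)\le\rho'\Phi-\alpha\|s\|^2. \tag{5}
$$

The bounds in $I$ are inactive along the path. Subtracting the two stationarity conditions on these rows gives
$$
\big\|\big[(\rho'-\rho)\nabla f(x(\rho))-\nabla b(x(\rho))(y(\rho')-y(\rho))\big]_I\big\|\le C\|s\|.
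$$
Full column rank implies $\rho'-\rho\le C\|s\|$. By (5), $(\rho'-\rho)\Phi\ge2\alpha\|s\|^2$, so $\Phi\ge(\rho'-\rho)/C$. By (2), $\Phi\le C(\rho'-\rho)$. Substituting these estimates into (5) proves (3).

For small $\eta$, inequality (3) gives $\gamma(\bar\rho)>0$, and hence the claims about $\rho^*$. The statements about minimizers and feasible points follow from (4) at $\rho^*$ or at $0$. The multiplier $(\rho,(-1,y(\rho)),\mu(\rho))$ is singular exactly when $\rho=0$. Finally, if $\delta<0$ and $\|y(0)\|_\infty\le1$, then $(1,-y(0))$ is a subgradient of $\|\cdot\|_1$ at $c(x(0))=(-\delta,0)$. ∎

We set $\rho^*=0$ when $\delta\le0$, and we write $w^*=w(\rho^*)$ in all three cases. Each case occurs in every $\mathcal P(\eta)$, as one sees by adding a constant to $g^\circ$. In the first case, the KKT multipliers are of order $\delta^{-1/2}$.

### 4.2 Convergence of Algorithm 1

Define
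$$
E(\rho)=\|w^{(k)}-w(\rho)\|,\qquad a_k=E(0),\qquad e_k=E(\rho^*).
$$
Near a double root, an error of order $E^2$ in $\hat\gamma$ would permit only linear convergence. The next lemma shows that the second-order part of the error carries a factor $\rho$.

**Lemma 4.** *If $a_k\le\bar a$, then $\hat z$ is well defined and continuous on $[0,\bar\rho]$, and*
$$
\|\hat z(\rho)-z(\rho)\|\le CE(\rho)^2,\qquad|\hat\gamma(\rho)-\gamma(\rho)|\le C\big(\rho E(\rho)^2+E(\rho)^3\big). \tag{6}
$$

*Proof.* The KKT map $\hat F$ of (QP$_\rho$) is the linearization of $F$ at $w^{(k)}$ with respect to both $z$ and $\rho$. Hence $\hat F(\cdot,\rho)$ is admissible, and
$$
\|\hat F(w(\rho))-F(w(\rho))\|\le CE(\rho)^2 .
$$
By Lemma 2, its solution in $Z$ is within $R/2$ of $z^{(k)}$, whereas every point outside $Z$ is farther away. This solution is therefore $\hat z(\rho)$. Lemma 2 also gives its continuity and the first estimate.

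Fix $\rho$ and omit it as an argument, so that $z=(x,y,\mu)$ and $\hat z=(\hat x,\hat y,\hat\mu)$. Define
$$
\ell(\xi)=\rho\hat f(\xi)+\hat g(\xi)-y^T\hat b(\xi)-\mu^T\xi .
$$
The function $\rho^{(k)}\hat f+\hat g-(y^{(k)})^T\hat b$ is the second-order Taylor polynomial of $\rho^{(k)}f+g-(y^{(k)})^Tb$ at $x^{(k)}$. At $x$, the differences $f-\hat f$ and $b-\hat b$ are $O(E^2)$, while $\rho-\rho^{(k)}$ and $y-y^{(k)}$ are $O(E)$. Since $b(x)=0$ and $\mu^Tx=0$, it follows that
$$
\ell(x)=\rho f(x)+\gamma+O(E^3).
$$
Next, $\nabla\ell(x)$ is the first block of $\hat F(w(\rho))$, so it is $O(E^2)$. Together with $\hat x-x=O(E^2)$, this gives $\ell(\hat x)=\ell(x)+O(E^4)$.

We also have $\ell(\hat x)=\rho\hat f(\hat x)+\hat\gamma-\mu^T\hat x$, and complementarity yields
$$
0\le\mu^T\hat x\le\mu^T\hat x+\hat\mu^Tx=(\mu-\hat\mu)^T(\hat x-x)=O(E^4).
$$
Therefore $\hat\gamma-\gamma=\rho\big(f(x)-\hat f(\hat x)\big)+O(E^3)$. The difference in parentheses is $O(E^2)$. ∎

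**Lemma 5.** *Let $a_k\le\bar a$, $\delta>0$, and $\hat\gamma(0)<0$. Then $\hat\gamma$ has a smallest positive root, which is less than $\bar\rho$. An optimality step satisfies*
$$
e_{k+1}\le C\big(e_k^2+e_k^3/\rho^*\big). \tag{7}
$$

*Proof.* Since $E(\bar\rho)\le C\bar\rho$, estimates (3) and (6) give
$$
\hat\gamma(\bar\rho)\ge-\delta+\bar\rho^2/C-C\bar\rho^3>0 .
$$
Thus the root $\rho^+$ exists. Put $D=|\rho^+-\rho^*|$, so that $E(\rho^+)\le e_k+CD$. Because $\gamma(\rho^*)=\hat\gamma(\rho^+)=0$, the same two estimates imply
$$
(\rho^++\rho^*)D\le C\big(\rho^+(e_k^2+D^2)+e_k^3+D^3\big).
$$
Divide by $\rho^++\rho^*\ge\max\{D,\rho^*\}$ to obtain
$$
D\le C(e_k^2+D^2+e_k^3/\rho^*).
$$
As $D\le\bar\rho$ is small, the term $CD^2$ can be absorbed on the left. The claim follows from $e_{k+1}\le CE(\rho^+)^2+CD$. ∎

**Theorem 1.** *Let Assumption 1 hold. There exist $\eta,r,C>0$ such that, for every problem in $\mathcal P(\eta)$ and every $w^{(0)}$ with $\|w^{(0)}-w^\circ\|\le r$, Algorithm 1 is well defined and has the following properties.*

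1. *For all $k\ge1$,*
$$
\|w^{(k)}-w^*\|\le2^{-2^k}.
$$
2. *If $\delta\le0$, all steps are restoration steps. If $\delta>0$, finitely many restoration steps are followed by optimality steps only. The bound $e_{k+1}\le Ce_k^2$ holds for all $k$ in the first case, and after the first optimality step in the second.*
3. *Every report is correct for $X(R)$. If $\delta\ne0$, a report is made no later than iteration $\lceil\log_2\log_2(1/|\delta|)\rceil$.*

*Proof.* Write $\tau_k=\tau^{(k)}$, and suppose that $a_k\le\bar a$. By (6) at $\rho=0$,
$$
\|\hat z(0)-z(0)\|\le Ca_k^2\le a_k/2 .
$$
Hence $(a_k/2)^{5/2}\le\tau_k\le(2a_k)^{5/2}$. For small $\bar a$, the second estimate in (6) gives
$$
|\hat\gamma(0)+\delta|\le Ca_k^3\le\tau_k/2. \tag{8}
$$
This proves that the reports are correct. It also shows that
$$
\text{a restoration step implies }\delta\le\tfrac32\tau_k,\qquad\text{an optimality step implies }\delta>\tfrac12\tau_k. \tag{9}
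$$

*Restoration phase.* Let $s\in\{0,1,\dots,\infty\}$ be the index of the first optimality step. For $k<s$ we have $a_{k+1}\le Ca_k^2\le a_k/2$, so the iterates remain in the neighborhood. If $\delta\le0$, then $s=\infty$ by (9), and $e_k=a_k$. If $\delta>0$, then $s<\infty$, since otherwise $\tau_k\to0$ would contradict (9).

*The switch.* Let $\delta>0$. By (9) and Lemma 3, $\rho^*\ge a_s^{5/4}/C$. Inserting $e_s\le a_s+C\rho^*$ into (7) yields
$$
e_{s+1}\le C\big(a_s^{7/4}+(\rho^*)^2\big)\le C(\rho^*)^{7/5}\le\rho^*/2. \tag{10}
$$
The last inequality holds because $\rho^*\le C\sqrt\eta$.

*Optimality phase.* Suppose that $e_k\le\rho^*/2$. Then $a_k\le C\rho^*\le\bar a$ and $\tau_k\le C(\rho^*)^{5/2}<\frac23\delta$. By (9), step $k$ is an optimality step, and (7) gives $e_{k+1}\le Ce_k^2\le e_k$. Induction from (10) proves part 2.

*The uniform rate.* Let $C_1\ge1$ be a constant for both quadratic recursions. Choose $r$ and $\eta$ so that $a_0\le\bar a$, $C_1a_0\le1/4$, and $C_1\rho^*\le1/4$. Then
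$$
C_1a_k\le4^{-2^k}\qquad(k\le s). \tag{11}
$$
If $1\le k\le s$, step $k-1$ was a restoration step. By (9) and Lemma 3, $\rho^*\le Ca_{k-1}^{5/4}$. Therefore
$$
e_k\le a_k+C\rho^*\le Ca_{k-1}^{5/4}\le a_{k-1},
$$
and (11) gives $C_1e_k\le2^{-2^k}$.

If $1\le s<\infty$, the first inequality in (10) gives $e_{s+1}\le Ca_{s-1}^{5/2}\le a_{s-1}^2$. If $s=0$, it suffices that $e_1\le\rho^*/2$. In both cases $C_1e_{s+1}\le2^{-2^{s+1}}$. For $k>s$, the recursion $C_1e_{k+1}\le(C_1e_k)^2$ preserves this bound. This proves part 1.

*Time of the report.* Suppose that $|\delta|\ge2^{-2^k}$. If $k>s$, a report was made at iteration $s$. If $k\le s$, then (11) gives $\frac32\tau_k<2^{-2^k}\le|\delta|$. By (8), $|\hat\gamma(0)|>\tau_k$, so a report is made at iteration $k$. ∎

**Remark 1.** For $\delta>0$ and $k>s$, we have $\rho^{(k)}\ge\rho^*/2$ and $e_k\le C(\rho^*)^{7/5}$. Dividing the multipliers by $\rho^{(k)}$ leaves an unscaled KKT residual of at most $Ce_k/\rho^*\le Ce_k^{2/7}$. The KKT termination test of [1] with a small tolerance $\varepsilon$ is therefore met within $\log_2\log_2(1/\min\{\varepsilon,\delta\})+O(1)$ iterations.

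**Remark 2.** A good primal point is enough to start the method. Take $\rho^{(0)}=0$, and let $(y^{(0)},\mu^{(0)})$ minimize
$$
\|\nabla g-\nabla b\,y-\mu\|^2+\|x^{(0)}\odot\mu\|^2\quad\text{over }\mu\ge0 ,
$$
with gradients evaluated at $x^{(0)}$. At the reference data the underlying linear map is injective, so this estimate is close to $(y^\circ,\mu^\circ)$. If the constraint $g$ and its sign are unknown, there are $2m$ choices to try.

### 4.3 Arbitrary Rank Deficiency

We now allow any number of dependent constraint gradients, as well as nonunique multipliers.

**Assumption 2.** The point $x^\circ$ has a singular multiplier, and every multiplier at $x^\circ$ satisfies SSOC.

For example, this holds for any slack formulation with a strongly convex objective and strongly convex inequality constraints whose feasible set is nonempty but has no Slater point.

In this subsection $h=\|c\|$ is the Euclidean violation. Call $x\ge0$ *terminal* if it is a Fritz John point, or if $c(x)\ne0$ and $x$ has a multiplier of the form $(0,-c(x)/h(x),\mu)$. These are the three outcomes of a restoration method for this norm.

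> **Algorithm 2.** Replace $f$ and every component of $c$ by their second-order Taylor polynomials at $x^{(k)}$. Let $x^{(k+1)}$ be the terminal point of this model that is nearest to $x^{(k)}$.

**Theorem 2.** *Let Assumption 2 hold. There exist $R,\eta,C>0$ such that every problem in $\mathcal P(\eta)$ has exactly one terminal point $x^*$ in $X(R)$. This point minimizes $h$ over $X(R)$, and it minimizes $f$ among the minimizers of $h$. From every $x^{(0)}\in X(R/4)$, Algorithm 2 is well defined and converges to $x^*$, with*
$$
\|x^{(k+1)}-x^*\|\le C\|x^{(k)}-x^*\|^{3/2}.
$$

*Proof.* *Growth.* Normalize multipliers by $\rho+\|\lambda\|=1$. Those at $x^\circ$ form a compact set $Y$, which is covered by finitely many of the neighborhoods from Lemma 1. If $R$ is small and $(f,c)$ is close to the reference pair in $C^2(B(R))$, every normalized multiplier at a point of $X(R)$ lies in this cover. Otherwise, a limit of such multipliers would belong to $Y$ but not to the cover. Thus (1) holds with common constants $\alpha$ and $K$. We may also assume that $Kh\le1/2$ on $X(R)$.

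We claim that every terminal point $x^*\in X(R)$, with its normalized multiplier, satisfies
$$
\tfrac\alpha2\|x-x^*\|^2\le h(x)-h(x^*)+\rho\max\{0,f(x)-f(x^*)\}\qquad(x\in X(R)). \tag{12}
$$
If $c(x^*)=0$, this follows from (1), because $-\lambda^Tc+K\|c\|^2\le2h$. Otherwise $\rho=0$. Put $u=h(x)-h(x^*)$ and $v=h(x)+\lambda^Tc(x)\ge0$. Then
$$
-\lambda^T(c(x)-c(x^*))=u-v,\qquad\|c(x)-c(x^*)\|^2=u^2+2h(x^*)v .
$$
Now (1) gives $u+|u|/2\ge\alpha\|x-x^*\|^2$. Hence $u\ge0$, and (12) follows.

*Existence.* The singular multiplier and (12) give $h^\circ(x)\ge\frac\alpha2\|x-x^\circ\|^2$ on $X(R)$. If $\|c-c^\circ\|\le\alpha R^2/64$ on $B(R)$, all minimizers of $h$ over $X(R)$ therefore lie in $X(R/4)$. One that minimizes $f$ among them is terminal, by the first-order necessary conditions.

*Stability.* Take two such problems, $(f,c)$ and $(\tilde f,\tilde c)$, with terminal points $x^*,\tilde x\in X(R)$. Suppose that their objectives and constraints differ by at most $\xi$ at both points. By symmetry, assume that
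$$
(\tilde h(\tilde x),\tilde f(\tilde x))\le(h(x^*),f(x^*))
$$
in the lexicographic order. Then $h(\tilde x)-h(x^*)\le\xi$. If $\rho>0$, then $h(x^*)=\tilde h(\tilde x)=0$, and so $f(\tilde x)-f(x^*)\le\xi$ as well. By (12),
$$
\alpha\|\tilde x-x^*\|^2\le4\xi. \tag{13}
$$
Taking $\xi=0$ proves uniqueness.

*Convergence.* Let $x^{(k)}\in X(R/4)$. On $B(R)$, the Taylor model differs from the reference pair by at most $\eta+CR$ in $C^2$ and by at most $\eta+CR^3$ in value. For small $R$ and then small $\eta$, the preceding steps apply to it. Its unique terminal point in $X(R)$ lies in $X(R/4)$ and is therefore $x^{(k+1)}$.

Write $\epsilon_k=\|x^{(k)}-x^*\|\le R/2$. Taylor's theorem and (13) give
$$
\epsilon_{k+1}^2\le C(\epsilon_k^3+\epsilon_{k+1}^3).
$$
For small $R$, the last term can be absorbed, and $\epsilon_{k+1}\le C\epsilon_k^{3/2}\le\epsilon_k/2$. ∎

## 5 Insights from Illustrative Examples

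### 5.1 Linearized Constraints

Let $p=(1,\dots,1)^T$, and consider
$$
\min_x\ x_1\quad\text{s.t.}\quad c(x)=\|x-p\|^2-\delta=0,\quad x\ge0. \tag{14}
$$
Assumption 1 holds for $\delta=0$ at $x^\circ=p$, and the margin is $\delta$. The models are exact, so Algorithm 1 finishes in at most two iterations when $|\delta|$ is small.

**Proposition 1.** *Suppose that the steps $d^{(k)}$ of a method for (14) satisfy $c^{(k)}+(\nabla c^{(k)})^Td^{(k)}\ge0$ whenever $c^{(k)}>0$. Then it needs at least*
$$
\log_4\frac{\|x^{(0)}-p\|}{\varepsilon+\sqrt{2|\delta|}}
$$
*iterations to come within $\varepsilon$ of $x^*$.*

*Proof.* Put $s_k=\|x^{(k)}-p\|$. If $s_k^2>2|\delta|$, then $c^{(k)}>0$, and the hypothesis gives
$$
(x^{(k)}-p)^T(x^{(k+1)}-p)\ge(s_k^2+\delta)/2\ge s_k^2/4 .
$$
Thus $s_{k+1}\ge s_k/4$. The claim follows because $\|x^*-p\|\le\sqrt{|\delta|}$. ∎

Every optimality step of [1] satisfies this hypothesis, for any Hessian, trust-region radius, or step size in $(0,1]$. So does every restoration step with a positive semidefinite Hessian, because shortening a step that overshoots would lower the subproblem objective.

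The line-search variant of [1] convexifies its Hessians. In the trust-region variant, $W_0=-2\lambda I$, and the restoration multiplier starts at zero. The next multiplier is $-1$ if the linearized constraint remains positive. Otherwise, multiplying the subproblem's stationarity condition by $d$ gives $\lambda^+c^{(k)}\le-d^TW_0d\le0$. Hence $W_0$ remains positive semidefinite while $c>0$, and the proposition applies to both variants.

### 5.2 Limits for Arbitrary Deterministic Methods

Consider the problems
$$
\min_{x\in\mathbb R^2}\ x_1\quad\text{s.t.}\quad\varphi(x_1-1)+x_2=0,\quad x\ge0. \tag{15}
$$
The reference function $\varphi^\circ(t)=t^2/2$ satisfies Assumptions 1 and 2 at $x^\circ=(1,0)$. The margin is the negative of the minimum of $\varphi$. We use a resisting oracle; doubly logarithmic lower bounds for unconstrained convex minimization appear in [17].

**Theorem 3.** *For every $L>0$ and every small $\eta>0$, there is a constant $C'$ with the following properties.*

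1. *Let a deterministic method evaluate the functions in (15), with derivatives of any order, at $N$ adaptively chosen points. Then two problems in $\mathcal P(\eta)$ return identical answers and have margins $\delta$ and $-\delta$, where $\delta>0$ and $\log_2\log_2(1/\delta)\le N+C'$. Their points $x^*$ are $\sqrt{2\delta}$ apart.*
2. *For every small $\epsilon>0$, two problems in $\mathcal P(\eta)$ coincide near $(1+\epsilon,0)$. Their points $x^*$ lie within $2\epsilon$ of that point and are at least $\epsilon^{3/2}/C'$ apart.*

*Proof.* Fix a smooth function $\chi$ with compact support in $(-1,1)$ and $\chi=1$ on $[-\frac12,\frac12]$. Choose small numbers $\beta\le1/8$ and $\ell_0\le1$, and put
$$
\ell_{k+1}=\beta\ell_k^2,\qquad p_0=0,\qquad\varphi_0=\varphi^\circ .
$$
We maintain two properties: $\varphi_k(t)=\frac12(t-p_k)^2$ on $J_k=(p_k-\ell_k,p_k+\ell_k)$, and $J_k$ contains none of the first $k$ queries $t=x_1-1$.

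Given the next query, choose $p_{k+1}=p_k\pm\ell_{k+1}$ so that the query is not in $J_{k+1}$. Answer it with
$$
\varphi_{k+1}(t)=\varphi_k(t)+\tfrac12\chi\Big(\frac{t-p_k}{\ell_k}\Big)\big[(t-p_{k+1})^2-(t-p_k)^2\big].
$$
Earlier answers are unchanged. Since $J_{k+1}$ lies in the middle half of $J_k$, both properties are preserved. After $N$ queries, set
$$
\delta=\beta\ell_N^3,\qquad\varphi_\pm(t)=\varphi_N(t)\pm\delta\,\chi\Big(\frac{t-p_N}{\ell_N}\Big).
$$
Both functions agree with all the answers.

The $j$th derivative of the term added on $J_k$ is $O(\beta\ell_k^{3-j})$ for $j\le3$. The third derivatives of these terms are supported in the disjoint sets $\{\ell_k/2\le|t-p_k|<\ell_k\}$. Small $\beta$ and $\ell_0$ therefore place both problems in $\mathcal P(\eta)$ and make $\varphi_\pm$ strictly convex.

The minima are $\varphi_\pm(p_N)=\pm\delta$. The corresponding points $x^*$ are $(1+p_N,0)$ and $(1+p_N-\sqrt{2\delta},0)$, because $\sqrt{2\delta}\le\ell_N/2$. Finally, $\beta\ell_N=(\beta\ell_0)^{2^N}$ gives $\delta\ge(\beta\ell_0)^{3\cdot2^N}$. This proves part 1.

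For part 2, use $\varphi^\circ$ and $\varphi^\circ(t)-\beta\epsilon^3\chi(t/\epsilon)$. Their points $x^*$ are $(1,0)$ and $(1-\sqrt{2\beta\epsilon^3},0)$. ∎

Part 1 shows that the evaluation counts of Theorem 1, both for accuracy and for deciding feasibility, are optimal up to an additive constant. Part 2 shows that the Q-order in Theorem 2 cannot be raised uniformly. It also explains why the uniform rate in Theorem 1 is R-quadratic rather than Q-quadratic.

## 6 Conclusion

Near a singular point satisfying Assumption 1, the three outcomes of restoration SQP lie on one regular path, parametrized by the objective multiplier. Following a quadratic model of this path reduces the cost of deciding local feasibility from logarithmic to doubly logarithmic in the inverse margin, which is optimal for deterministic methods. Under Assumption 2, uniform superlinear convergence survives any rank deficiency, provided that each constraint has its own quadratic model.

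Our results are local, and we have not tested the algorithms numerically. Two questions remain open: how to design a funnel acceptance test that admits these steps uniformly, and whether one Hessian of the Lagrangian suffices at higher rank deficiency.
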